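# A Short Regret Proof for Safe Linear Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit algorithms that must respect an unknown constraint at every round are now a standard object of study. For linear rewards and a linear constraint, Moradipari, Amani, Alizadeh and Thrampoulidis showed that a safe version of linear Thompson Sampling has regret $\mathcal O(d^{3/2}\log^{1/2}d\cdot T^{1/2}\log^{3/2}T)$ with high probability. We give a one-page proof of their theorem. Beyond the usual least-squares estimates, it uses two deterministic inequalities per round and one application of Markov's inequality. It never averages over the actions that the algorithm might have played, and never conditions on optimism or on a confidence event. It recovers the original constants and improves the dependence on the anti-concentration probability $p$ from $1/p$ to $1/\sqrt p$.

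## 1 Introduction

A learner that operates a safety-critical system may only try actions that its data already certify as safe. The best safe action can therefore stay out of reach for a long time. Moradipari et al. (2019) showed that, in linear stochastic bandits, this restriction does not change the order of the regret of linear Thompson Sampling (LTS), provided that the random perturbation is enlarged by a constant factor. Their algorithm is called Safe-LTS.

The part of their proof that deals with safety is short. Most of the work goes into turning occasional optimism into a high-probability regret bound, and this is the part that we replace. We first recall the problem and then list our contributions.

### 1.1 Safe Stochastic Linear Bandit Model

**Reward function.** In round $t$ the learner picks $x_t\in\mathcal D_0\subset\mathbb R^d$ and receives $r_t=x_t^\top\theta_\star+\xi_t$, where $\theta_\star$ is unknown and $\xi_t$ is noise.

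**Safety constraint.** An action $x\in\mathcal D_0$ is *safe* if $x^\top\mu_\star\le C$. The threshold $C>0$ is known and the vector $\mu_\star$ is not. Each round also produces a noisy measurement $w_t=x_t^\top\mu_\star+\zeta_t$.

**Regret.** Let $x_\star$ be a safe action of largest mean reward and put $J=x_\star^\top\theta_\star$. The regret is $R(T)=\sum_{t=1}^T(J-x_t^\top\theta_\star)$.

**Learning goal.** With high probability, every action played should be safe and $R(T)$ should be small.

### 1.2 Contributions

- We prove a regret bound for Safe-LTS (Theorem 3.1) from two short lemmas. The only result we import is the least-squares confidence bound on which the algorithm itself is built.
- We deduce the main theorem of Moradipari et al. (2019) with its explicit constants (Corollary 3.2). The condition $T\ge 1/(3p)$, which their proof assumes, is not needed.
- Their proof also implicitly needs $\lambda$ to be at least of the order of the squared action norm. Appendix A removes this requirement under a normalization of the concentration constant. Section 3.4 gives the exact relation to their printed statement.

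### 1.3 Related Work

**Safety -** Regret under stage-wise linear constraints was studied by Amani et al. (2019). We keep, and reprove, the device of Moradipari et al. (2019) of shrinking $x_\star$ toward the origin until it is certified safe; see also Pacchiano et al. (2020). Gangrade and Saligrama (2025) analyze a different safe sampler by comparing each round with the last favorable one. This needs a second rescaling and control of waiting times.

**Thompson Sampling -** The frequentist analysis of LTS is due to Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Janz et al. (2024) and Lee and Oh (2024) generalized it, and the latter give the most concise high-probability proof we know. Perneczky et al. (2026) obtain a $p^{-1/2}$ dependence for Gaussian perturbations from the Poincaré inequality. Kitamura et al. (2026) simplify the analysis by changing the algorithm.

Closest to our argument is Hamidi and Bayati (2020). From them we take the use of the largest lower confidence bound as a baseline, and the use of squared gaps, which gives $p^{-1/2}$ for the *expected* regret. The half-space test for optimism is standard, and Lemma 3.4 is the usual Chernoff bound for adapted sequences (cf. Freedman, 1973). What we add is to apply that bound directly to the baseline gap and the half-space test, before any confidence event is imposed. Section 4 lists the steps that this removes.

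## 2 Safe Linear Thompson Sampling

### 2.1 Model assumptions

**Notation.** For $\lambda>0$, let $V_t=\lambda I+\sum_{s<t}x_sx_s^\top$. We write $\|x\|_V=\sqrt{x^\top Vx}$ and abbreviate $\|x\|_t=\|x\|_{V_t^{-1}}$. The Euclidean norm is $\|x\|$. The $\sigma$-field $\mathcal F_t$ contains everything drawn or observed in the first $t$ rounds.

**Assumption 1.** Given $\mathcal F_{t-1}$ and $x_t$, each of $\xi_t$ and $\zeta_t$ is centered and $R$-sub-Gaussian.

**Assumption 2.** $\|\theta_\star\|\le S$ and $\|\mu_\star\|\le S$, where $S>0$.

**Assumption 3.** $\mathcal D_0$ is compact and convex, contains $0$, and lies in the centered ball of radius $L>0$.

### 2.2 Algorithm description and discussion

Fix $\delta\in(0,1)$ and put
$$
\delta'=\frac{\delta}{6T},\qquad \kappa=1+\frac{2LS}{C},\qquad
\beta_t=R\sqrt{d\log\frac{1+(t-1)L^2/\lambda}{\delta'}}+\sqrt\lambda\,S. \tag{1}
$$
When $d=1$, the factor $d$ in $\beta_t$ must be read as $2$ (see Section 3.4).

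> **Algorithm 1: Safe-LTS** (Moradipari et al., 2019). For $t=1,\dots,T$:
> 1. Compute $\hat\theta_t=V_t^{-1}\sum_{s<t}r_sx_s$ and $\hat\mu_t=V_t^{-1}\sum_{s<t}w_sx_s$.
> 2. Form $\mathcal D_t^s=\{x\in\mathcal D_0: x^\top\hat\mu_t+\beta_t\|x\|_t\le C\}$.
> 3. Draw $\eta_t\sim\mathcal H^{\rm TS}$ independently of $\mathcal F_{t-1}$ and set $\tilde\theta_t=\hat\theta_t+\beta_tV_t^{-1/2}\eta_t$.
> 4. Play a measurable choice of $x_t\in\arg\max_{x\in\mathcal D_t^s}x^\top\tilde\theta_t$, and observe $r_t$ and $w_t$.

**Definition 2.1.** The law $\mathcal H^{\rm TS}$ admits constants $p,c,c'>0$ such that, for every unit vector $u$ and every $\varepsilon\in(0,1)$,
$$
\mathbb P(u^\top\eta_t\ge\kappa)\ge p, \tag{2}
$$
$$
\mathbb P\Big(\|\eta_t\|\le\kappa\sqrt{cd\log(c'd/\varepsilon)}\Big)\ge1-\varepsilon. \tag{3}
$$
In particular $c'd\ge1$, since the square root must be real.

**Theorem 2.1** (Abbasi-Yadkori et al., 2011, Theorem 2). *Under Assumptions 1 and 2, with probability at least $1-\varepsilon$, for all $t\ge1$,*
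$$
\|\hat\theta_t-\theta_\star\|_{V_t}\le R\sqrt{\log\det(V_t/\lambda)+2\log(1/\varepsilon)}+\sqrt\lambda\,S.
$$
*The same statement holds for $\hat\mu_t-\mu_\star$.*

The rank-one determinant formula and $V_{t+1}\preceq(\lambda+tL^2)I$ give
$$
\prod_{s\le t}\big(1+\|x_s\|_s^2\big)=\det(V_{t+1}/\lambda)\le(1+tL^2/\lambda)^d. \tag{4}
$$
Hence, for $\varepsilon=\delta'$, the radius in Theorem 2.1 is at most $\beta_t$.

## 3 Regret Analysis

Put
$$
\beta=\beta_T,\qquad \gamma=\beta\kappa\sqrt{cd\log(c'd/\delta')},\qquad \Lambda=d\log(1+TL^2/\lambda),\qquad W=\sum_{t=1}^T\|x_t\|_t^2 .
$$

**Theorem 3.1** (Regret of Safe-LTS). *Let $\lambda>0$ and let Assumptions 1–3 hold. With probability at least $1-\delta$, the actions $x_1,\dots,x_T$ are safe and*
$$
R(T)\le\Big(\beta+\gamma\big(1+\sqrt{8/p}\,\big)\Big)\sqrt{TW}+LS\sqrt{\frac{2T}{p}\log\frac2\delta}. \tag{5}
$$

**Corollary 3.2** (Moradipari et al., 2019, Theorem 3.1). *With probability at least $1-\delta$,*
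$$
R(T)\le\Big(\beta+\gamma\Big(1+\frac4p\Big)\Big)\sqrt{2T\Lambda}+\frac{4\gamma}{p}\sqrt{\frac{8TL^2}{\lambda}\log\frac4\delta}. \tag{6}
$$
*If $L^2>\lambda$, the constant $c$ in (3) is taken to be at least $1$, as it always can be.*

The proof splits the regret of a round at the baseline
$$
m_t=\max_{x\in\mathcal D_t^s}\big(x^\top\hat\theta_t-\gamma\|x\|_t\big),
$$
so that
$$
J-x_t^\top\theta_\star=\underbrace{J-m_t}_{\text{Term I}}+\underbrace{m_t-x_t^\top\theta_\star}_{\text{Term II}} .
$$
Term II is small in every round. Term I is small whenever $\eta_t$ falls in a certain half-space. Since Term I is fixed before $\eta_t$ is drawn, the rounds in which this happens account for a fixed fraction of its total.

Accordingly, define
$$
G_t=\max\{J-m_t,0\},\qquad I_t=\mathbf 1\big\{x_\star^\top V_t^{-1/2}\eta_t\ge\kappa\|x_\star\|_t\big\}.
$$
Whether or not the estimates are accurate,
$$
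G_t\text{ is }\mathcal F_{t-1}\text{-measurable},\qquad 0\le G_t\le LS,\qquad \mathbb P(I_t=1\mid\mathcal F_{t-1})\ge p. \tag{7}
$$
Indeed, $0\in\mathcal D_t^s$ gives $m_t\ge0$, and $J\le LS$. The last claim is (2) with $u=V_t^{-1/2}x_\star/\|x_\star\|_t$, and it is trivial if $x_\star=0$.

### 3.1 Two deterministic inequalities

Let $E$ be the event that, for all $t\le T$ and $x\in\mathbb R^d$,
$$
|x^\top(\hat\theta_t-\theta_\star)|\le\beta_t\|x\|_t,\qquad
|x^\top(\hat\mu_t-\mu_\star)|\le\beta_t\|x\|_t,\qquad
|x^\top(\tilde\theta_t-\hat\theta_t)|\le\gamma\|x\|_t .
$$
By Cauchy–Schwarz, Theorem 2.1 and (3), we have $\mathbb P(E^c)\le(2+T)\delta'\le\delta/2$. On $E$, every point of $\mathcal D_t^s$ is safe.

**Lemma 3.3.** *On $E$, for all $t\le T$,*
$$
J-x_t^\top\theta_\star\le G_t+(\beta+\gamma)\|x_t\|_t
\qquad\text{and}\qquad
I_tG_t\le2\gamma\|x_t\|_t .
$$

*Proof.* On $E$, the value $x^\top\tilde\theta_t$ exceeds $x^\top\hat\theta_t-\gamma\|x\|_t$ by an amount between $0$ and $2\gamma\|x\|_t$. Since $x_t$ maximizes $x^\top\tilde\theta_t$ over $\mathcal D_t^s$,
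$$
m_t\le x_t^\top\tilde\theta_t\le m_t+2\gamma\|x_t\|_t. \tag{8}
$$
The left inequality bounds Term II by $x_t^\top(\tilde\theta_t-\theta_\star)\le(\beta+\gamma)\|x_t\|_t$. This proves the first claim.

For the second, suppose that $I_t=1$. Put $h=\beta_t\|x_\star\|_t$ and $\alpha=C/(C+2h)\in(0,1]$. Then
$$
x_\star^\top\hat\mu_t+h\le C+2h=\frac C\alpha,
\qquad
x_\star^\top\tilde\theta_t\ge J-h+\kappa h=J+\frac{2h}{C}LS\ge\frac J\alpha .
$$
By convexity $\alpha x_\star\in\mathcal D_0$, so the first relation puts $\alpha x_\star$ in $\mathcal D_t^s$. The second then gives $x_t^\top\tilde\theta_t\ge\alpha x_\star^\top\tilde\theta_t\ge J$. The right inequality in (8) now yields $G_t\le2\gamma\|x_t\|_t$. $\square$

### 3.2 One probabilistic inequality

**Lemma 3.4.** *With probability at least $1-\delta/2$,*
$$
\frac p2\sum_{t=1}^TG_t^2\le\sum_{t=1}^TI_tG_t^2+L^2S^2\log\frac2\delta .
$$

*Proof.* Let $a_t=G_t^2/(LS)^2\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, (7) gives
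$$
\mathbb E\big[e^{-I_ta_t}\mid\mathcal F_{t-1}\big]\le1-pa_t/2\le e^{-pa_t/2}.
$$
By the tower property, $\exp\big(\sum_t(p/2-I_t)a_t\big)$ has mean at most $1$. By Markov's inequality, it exceeds $2/\delta$ with probability at most $\delta/2$. $\square$

### 3.3 Overall regret bound

*Proof of Theorem 3.1.* With probability at least $1-\delta$, both $E$ and the inequality of Lemma 3.4 hold. The second claim of Lemma 3.3 then gives
$$
\sum_tG_t^2\le\frac{8\gamma^2}{p}W+\frac{2L^2S^2}{p}\log\frac2\delta .
$$
The first claim and Cauchy–Schwarz give
$$
R(T)\le\Big(T\sum_tG_t^2\Big)^{1/2}+(\beta+\gamma)\sqrt{TW}.
$$
Combining the two displays and using $\sqrt{a+b}\le\sqrt a+\sqrt b$ proves (5). $\square$

*Proof of Corollary 3.2.* We compare (5) with (6) term by term. For $\varepsilon<p$ the events in (2) and (3) intersect, so letting $\varepsilon\uparrow p$ gives $cd\log(c'd/p)\ge1$. Since $c'd\ge1$ and $p\log(1/p)\le1\le\log(1/\delta')$,
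$$
cd\log(c'd/\delta')\ge p\,cd\log(c'd/p)\ge p .
$$
Thus $\gamma\ge\sqrt p\,\beta\ge\sqrt{p\lambda}\,S$, and
$$
LS\sqrt{\frac{2T}{p}\log\frac2\delta}\le\frac\gamma p\sqrt{\frac{2TL^2}{\lambda}\log\frac4\delta}, \tag{9}
$$
which is one eighth of the last term of (6).

If $L^2\le\lambda$, then $\|x_t\|_t\le1$. As $y\le2\log(1+y)$ on $[0,1]$, (4) gives $W\le2\Lambda$. Since $\sqrt{8/p}\le4/p$, the bound (6) follows. The case $L^2>\lambda$ is in Appendix A. $\square$

### 3.4 Relation to the printed statement

**Long actions.** Moradipari et al. (2019, Proposition B.1) use $W\le2\Lambda$ for all $\lambda\ge1$. That inequality can fail when $L^2>\lambda$: for $T=d=\lambda=1$ and $x_1=L=2$ it reads $4\le2\log5$. Whenever it holds, the proof above gives (6) for every admissible $c$. Appendix A gives (6) for all $L$ and $\lambda$ when $c\ge1$. We make no claim about (6) with $c<1$ when $W>2\Lambda$, a case that the original proof does not cover either.

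**Dimension one.** For $d=1$, the printed radius does not dominate the one in Theorem 2.1. The change made after (1) is necessary, since Appendix B shows that (6) is false without it.

**The value of $\delta'$.** The original theorem prints $\delta$ inside the logarithm that defines $\gamma_t(\delta')$. Its Lemma C.2 and its stated rate use $\delta'$, as we do. Its pseudocode computes the radii with $\delta/6$ instead of $\delta/(6T)$. Our proof also covers that choice, with the same $\beta$ and $\gamma$: the radii are smaller, and $\mathbb P(E^c)\le\delta/3+\delta/6$.

## 4 Comparison to State of the Art

The original proof follows Abeille and Lazaric (2017). Besides the least-squares estimates and the rescaling of $x_\star$, it takes three steps.

1. It shows that, conditionally on the confidence event, the sample is both optimistic and close to $\hat\theta_t$ with probability at least $p/2$. This step assumes $T\ge1/(3p)$.
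2. It introduces a second sample, conditioned to be optimistic, in order to bound $J-x_t^\top\tilde\theta_t$ by $(4\gamma/p)\,\mathbb E[\|x_t\|_t\mid\mathcal F_{t-1}]$.
3. It returns from these conditional expectations to the realized norms by Azuma's inequality.

Lee and Oh (2024) shorten step 2 by using Markov's inequality in each round. They still need the joint event of step 1, the conditional expectation of the norm, and step 3. Their theorem is also stated for a fixed action set.

Here Lemma 3.4 replaces all three steps. Its hypotheses (7) hold on every history, because the origin is always available and $I_t$ records only the half-space test. The event $E$ therefore enters through one final union bound and never appears inside an expectation. The action $x_t$ never appears inside an expectation either, so there is nothing to convert back to realized norms.

## 5 Conclusion

The regret bound for Safe-LTS rests on a gap that is fixed before the perturbation is drawn and is at most $2\gamma\|x_t\|_t$ whenever the perturbation falls in a suitable half-space. Applying concentration to this gap gives a short proof and a better dependence on $p$. It would be interesting to find an equally short argument for samplers that also perturb the constraint, where the feasible set is no longer fixed before the draw.

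## A Proof of Corollary 3.2 for Long Actions

This appendix is needed only when $L^2>\lambda$. Let $c\ge1$, so that $\gamma^2\ge\beta^2d\log(6T)\ge\beta^2$. Put
$$
\ell=L/\sqrt\lambda,\qquad b=2LS/\gamma,\qquad z_t=\min\{\|x_t\|_t,b\}.
$$
Since $\beta^2\ge\lambda S^2$, we have $b^2\le4\ell^2/(d\log 6T)$.

Both left-hand sides in Lemma 3.3 are at most $2LS=\gamma b$. The lemma therefore remains true with $z_t$ in place of $\|x_t\|_t$, and (5) holds with $\sum_tz_t^2$ in place of $W$.

We bound this sum by a counting argument (cf. Lattimore and Szepesvári, 2020, Exercise 19.3). Let $\tau=\max\{1,\ell^2/T\}$.

- Rounds with $\|x_t\|_t^2\le1$ contribute at most $2\Lambda$, by (4).
- Rounds with $1<\|x_t\|_t^2\le\tau$ contribute at most $T\cdot\ell^2/T=\ell^2$.
- If $N$ rounds remain, (4) gives $(1+\tau)^N\le(1+T\ell^2)^d\le\big(T^2(1+\tau)\big)^d$. Since $1+\tau\ge2$, we get $N\le d(1+2\log_2T)\le3d\log(6T)$. These rounds contribute at most $Nb^2\le12\ell^2$.

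Hence
$$
\sum_tz_t^2\le2\Lambda+13\ell^2\le2\Lambda+10\,\ell^2\log(4/\delta).
$$

The events in (2) for $u$ and $-u$ are disjoint, so $p\le1/2$. Thus the leading coefficient $A=\beta+\gamma(1+\sqrt{8/p})$ in (5) satisfies $A\le(2p+\sqrt{8p})\gamma/p\le3\gamma/p$. Together with (9), this gives
$$
R(T)\le A\sqrt{2T\Lambda}+\big(3\sqrt{10}+\sqrt2\big)\frac{\gamma\ell}{p}\sqrt{T\log\frac4\delta}.
$$
Since $A\le\beta+\gamma(1+4/p)$ and $3\sqrt{10}+\sqrt2<11<4\sqrt8$, the bound (6) follows. $\square$

## B The Confidence Radius in Dimension One

Suppose that (1) is used with the factor $d=1$. Take $\mathcal D_0=[0,3]$, $L=3$, $\theta_\star=S=R=\lambda=1$, $\mu_\star=0$, $\zeta_t=0$, and independent standard Gaussian $\xi_t$. Let $C=T$ and $\delta=T^{-10}$, and let $\eta_t$ be uniform on $[-1.2,1.2]$.

For large $T$, Definition 2.1 holds with $p=1/24$, $c=2$ and $c'=3$. Moreover $\beta^2=(12+o(1))\log T$ and $\mathcal D_t^s=\mathcal D_0$.

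The event $\{\eta_1>0,\ \xi_1<-3-\sqrt{1.6}\,\beta\}$ has probability
$$
\exp\big(-(0.8+o(1))\beta^2\big)=T^{-9.6+o(1)}>\delta .
$$
On this event $x_1=3$. By induction, for every $2\le t\le T$,
$$
\tilde\theta_t\le\frac{3(3+\xi_1)}{10}+\frac{1.2\,\beta}{\sqrt{10}}<0\qquad\text{and}\qquad x_t=0 .
$$
So $R(T)=3(T-1)$ with probability greater than $\delta$, whereas the right-hand side of (6) is $\mathcal O(\sqrt T\log^{3/2}T)$.
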